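\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{cor}[theo]{{\sc Corollary}}
\newtheorem{lem}[theo]{{\sc Lemma}}
\newtheorem{prop}[theo]{{\sc Proposition}}
\newtheorem{claim}[theo]{{\sc Claim}}
\theoremstyle{remark}
\newtheorem{remark}[theo]{{\sc Remark}}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\JW}{J_{\rm WD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Large deviations force the tenfold way}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gaussian ensembles of the ten symmetry classes of mesoscopic physics obey large deviation principles whose rate functions are energies of log-gases. We prove a converse. Let $H_n$ be centred Gaussian hermitian $n\times n$ matrices with arbitrary covariance. Suppose that their empirical eigenvalue measures obey, at speed $n^2$, the large deviation principle of a log-gas with inverse temperature $\beta$ and a continuous confining potential. Then the potential is quadratic and $2/\beta$ is an integer. Along subsequences, and up to an error that vanishes in measure, $H_n$ is a direct sum of copies of independent GOE, GUE and GSE matrices. For the rate functions of the Gaussian chiral and superconductor ensembles, such a decomposition holds with blocks from the ten classes. The centring cannot be dropped: if a mean is allowed, every $\beta>0$ occurs.
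\end{abstract}

\maketitle

Dyson's threefold way \cite{Dy} starts from a group of unitary and antiunitary symmetries and determines the Hamiltonians compatible with it. Altland and Zirnbauer \cite{AZ} found that normal-superconducting hybrid structures need further classes, and Heinzner, Huckleberry and Zirnbauer \cite{HHZ} showed that there are ten in all. Eichelsbacher and Stolz \cite{ES} put probability measures on these ten families of matrix spaces. They proved that in each case the large deviations of the spectrum are those of a log-gas. Throughout this work, symmetry is the hypothesis and the log-gas is the conclusion.

It is natural to ask how far the log-gas description extends. Could a suitably correlated Gaussian matrix without any symmetry behave like a log-gas, perhaps at a new temperature or in a new potential? Tridiagonal models exist for every $\beta$ \cite{DE}, and Edelman \cite{Ed} has proposed to view them as shadows of Gaussian matrices over ``ghost'' numbers of dimension $\beta$. We show that for centred Gaussian matrices, at speed $n^2$, the answer is no. The large deviations of the spectrum alone force the symmetry classes to appear.

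Let us fix the terminology. For a hermitian $n\times n$ matrix $X$, let $L(X)$ be the empirical measure of its eigenvalues, an element of the space $\mathcal M_1(\R)$ with the weak topology. A sequence $L(H_n)$ satisfies the large deviation \emph{lower bound}, respectively \emph{upper bound}, with rate $I$ if
\begin{itemize}
\item $\liminf n^{-2}\log\PP(L(H_n)\in O)\ge-\inf_O I$ for all open $O$,
\item $\limsup n^{-2}\log\PP(L(H_n)\in F)\le-\inf_F I$ for all closed $F$.
\end{itemize}
It satisfies a large deviation principle (LDP) if both hold and $I$ has compact level sets. The speed is always the square of the matrix size. We write $\tr=n^{-1}\Tr$ and $\|B\|_2^2=\tr B^*B$, and $\|B\|$ is the operator norm. Random matrices $Y_n$ \emph{vanish in measure} if $\E\tr(Y_n^*Y_n\wedge1)\to0$. This allows for errors of rank $o(n)$ and for errors that are small in $\|\cdot\|_2$.

Ben Arous and Guionnet \cite{BAG} proved that the GUE satisfies an LDP with rate
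\begin{equation}\label{JW}
\JW(\mu)=\iint\log|x-y|^{-1}\,d\mu\,d\mu+\frac12\int x^2\,d\mu-\frac34 .
\end{equation}
The GOE and the GSE, regarded as complex $n\times n$ matrices, both have rate $\JW/2$. Now let $H_n$ be any centred Gaussian sequence that satisfies an LDP with rate $\JW/p$. Our main theorem says that $p$ is an integer, namely the number of independent asymptotic symmetries of $H_n$. Along subsequences, $H_n$ differs from a direct sum of Wigner--Dyson matrices by an error that vanishes in measure. The other Gaussian rate functions of \cite{ES} lead to the full tenfold way. The quantization is stable: if the lower bound holds with $\JW/p_0$ and the upper bound with $\JW/p_1$, then $[p_0,p_1]$ contains an integer.

We know of no earlier converse of this kind. The classical characterization of the Wigner--Dyson ensembles \cite[Ch.~2]{Me} assumes invariance and independent entries. Results on correlated ensembles, such as \cite{HS,SSB,DMB,KN,EL}, pass from a given structure to the spectral statistics. Our proof borrows several ideas. Counting massless diffusons and cooperons is the physicists' way to read off a symmetry class \cite{AZ}. The bound on crossing pairings is of the type used in \cite{BBvH}, and the role of dihedral pairings in variances is known from \cite{SSB}. The step that removes all assumptions on the covariance was suggested by theorems of Flanders \cite{Fl} and Nikishin \cite{Ni}. The potential is identified by a version of Maxwell's derivation of the velocity distribution.

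Section \ref{s1} describes the ten classes, their rate functions, and the direct sums that share these rate functions. Section \ref{s2} collects estimates for Gaussian ensembles of bounded covariance. Section \ref{s3} states and proves the converse. In Section \ref{s4} we apply it to log-gases in general potentials, and we construct non-centred Gaussian matrices for every $\beta$.

\section{Symmetry classes and standard ensembles}\label{s1}

A symmetry $u$ of a hermitian matrix $X$ is linear or antilinear, and satisfies $Xu=\varepsilon uX$ with $\varepsilon=\pm1$. This gives four \emph{types}, which form a Klein group under composition:
\begin{itemize}
\item $1$ (linear, $\varepsilon=1$) and $T$ (antilinear, $\varepsilon=1$),
\item $\Gamma$ (linear, $\varepsilon=-1$) and $C$ (antilinear, $\varepsilon=-1$).
\end{itemize}
We use the same letters for (anti)unitary operators of these types, with $\Gamma^2=1$. The ten classes are the spaces of hermitian $N\times N$ matrices with the following symmetries. Normal forms are listed in \cite{ES}.

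\begin{center}
\begin{tabular}{|l|l|c||l|l|c|}
\hline
Class & Symmetries & $g$ & Class & Symmetries & $g$\\
\hline
A & none & 1 & AIII & $\Gamma$ & 2\\
AI & $T^2=1$ & 2 & BDI & $T^2=1,\ T\Gamma=\Gamma T$ & 4\\
AII & $T^2=-1$ & 2 & CII & $T^2=-1,\ T\Gamma=\Gamma T$ & 4\\
B/D & $C^2=1$ & 2 & CI & $T^2=1,\ T\Gamma=-\Gamma T$ & 4\\
C & $C^2=-1$ & 2 & DIII & $T^2=-1,\ T\Gamma=-\Gamma T$ & 4\\
\hline
\end{tabular}
\end{center}

Here $g$ is the number of types present. The \emph{imbalance} is $a=|\Tr\Gamma|/N$, and $a=0$ if there is no $\Gamma$. It can be nonzero only for AIII, BDI and CII. In every class the space has real dimension
\begin{equation}\label{dim}
(1-a^2)N^2/g+O(N).
\end{equation}
The \emph{Gaussian ensemble} of the class has density proportional to $\exp(-N\Tr X^2/2g)$ on this space.

For $0\le\alpha<1$ define $J_\alpha$ on $\mathcal M_1(\R)$ as follows. If $\mu=\alpha\delta_0+\mu'$ with $\mu'$ a symmetric positive measure, put
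\[
J_\alpha(\mu)=\iint\log|x-y|^{-1}d\mu'd\mu'+2\alpha\int\log|x|^{-1}d\mu'+\frac12\int x^2d\mu'-c_\alpha,
\]
where $c_\alpha$ makes the minimum zero. Otherwise put $J_\alpha(\mu)=\infty$. Thus $J_0$ is the restriction of $\JW$ to symmetric measures.

In this notation the results of \cite{BAG} and \cite[Sec.~4]{ES} (see also \cite{HP}) read as follows. The Gaussian ensembles of classes A, AI, AII satisfy an LDP with rate $\JW/g$. Those of the other seven classes, with imbalance tending to $\alpha$, satisfy an LDP with rate $J_\alpha/g$.

From now on $J$ is either $\JW$, in which case we put $\alpha=0$, or one of the $J_\alpha$. It is convex and has a unique minimizer $\mu_*$, which is supported in $[-2,2]$. For each $\delta>0$ there is a constant $c_\delta'$ with
\begin{equation}\label{growth}
J(\mu)\ge\Bigl(\frac12-\delta\Bigr)\int x^2d\mu-c_\delta' .
\end{equation}

A \emph{standard sequence of weight $p$} is a sequence of $n\times n$ matrices
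\[
H_n^0=U_n\Bigl(\bigoplus_{b=1}^r\bigoplus_{i=1}^{m_b}\varepsilon_{b,i}X_{b,i}\ \oplus\ 0\Bigr)U_n^* .
\]
Here $U_n$ is a deterministic unitary, $\varepsilon_{b,i}=\pm1$, and $X_{b,i}$ is $X_b$ or $\overline{X_b}$. The matrices $X_1,\dots,X_r$ are independent Gaussian ensembles from the table, of sizes $N_b$, and
\[
\sum_bm_b^2g_b=p,\qquad N_b/n\to m_bg_b/p .
\]
The zero block therefore has size $o(n)$. We call the sequence \emph{adapted to $J$} in the following cases.
\begin{itemize}
\item $J=\JW$: all classes are A, AI or AII, and all signs are $+1$.
\item $J=J_0$: all ten classes are allowed, the imbalances tend to $0$, and for each $b$ of class A, AI or AII exactly half of the signs are $+1$.
\item $J=J_\alpha$, $\alpha>0$: all classes are AIII, BDI or CII, and the imbalances tend to $\alpha$.
\end{itemize}

\begin{prop}\label{direct}
A standard sequence of weight $p$ adapted to $J$ satisfies an LDP with rate $J/p$.
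\end{prop}

\begin{proof}
Put $\theta_b=m_b^2g_b/p$. Up to a deterministic error $o(1)$, $L(H_n^0)=\sum\theta_bL_b$, where $L_b$ is $L(X_b)$ or its symmetrization. At speed $n^2$, $L_b$ has rate $\lim(N_b/n)^2J/g_b=\theta_bJ/p$. For a symmetrization this uses that $\JW$ is convex and invariant under reflection. By independence and the contraction principle, the rate at $\mu$ is the infimum of $\sum\theta_bJ(\mu_b)/p$ subject to $\sum\theta_b\mu_b=\mu$. By convexity this is $J(\mu)/p$.
\end{proof}

\section{Ensembles of bounded covariance}\label{s2}

We give the matrices the scalar product $\langle A,B\rangle=\tr A^*B$. Every centred Gaussian hermitian matrix can be written as
\[
H=n^{-1}\Theta\xi,
\]
where $\xi$ is a standard Gaussian vector in some $\R^d$ and $\Theta$ is a linear map into the hermitian matrices. We call $\Sigma=\Theta\Theta^*$ the \emph{covariance} of $H$. The GUE has $\Sigma=1$.

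In this section $\Sigma\le K$, where $K$ stays bounded as $n\to\infty$. Independent copies of $H$ are written $W,W',W_1,W_2,\dots$. Put
\[
\sigma=\E H^2,\qquad S(B)=\E\,HBH,\qquad\tilde S(B)=\E\,HB\overline H .
\]
The maps $S$ and $\tilde S$ are the diffuson and the cooperon. They are self-adjoint on the complex $n\times n$ matrices, and
\begin{equation}\label{trS}
\Tr S^k=\E|\Tr W_1\cdots W_k|^2,\qquad\Tr\tilde S^k=\E(\Tr W_1\cdots W_k)^2 .
\end{equation}

\begin{lem}\label{basic}
\begin{itemize}
\item[(i)] All moments of $\|H\|$ are bounded, and $\PP(\|H\|>R)\le e^{-n}$ for a constant $R$.
\item[(ii)] $\E|\Tr BH|^2\le K\|B\|_2^2$ and $\Tr S^2=\Tr\tilde S^2\le K^2$. Moreover $\|S(B)\|$ and $\|\tilde S(B)\|$ are at most $K\|B\|_2$.
\item[(iii)] Consider a fixed word in independent copies of $H$ in which each copy occurs twice. If two copies interlace, then the expected normalized trace of the word is $O(1/n)$.
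\end{itemize}
\end{lem}

\begin{proof}
(i) Adding an independent Gaussian matrix of covariance $K-\Sigma$ to $H$ gives $\sqrt K$ times a GUE matrix. Jensen's inequality yields $\E e^{n\|H\|}\le e^{O(n)}$.

(ii) The first bound restates $\Sigma\le K$. It gives $\E(\Tr WW')^2\le K\E\|W'\|_2^2\le K^2$. It also gives $\E|x^*Hy|^2\le K/n$ for unit vectors $x,y$. By Cauchy--Schwarz, both maps therefore send a rank one matrix of norm one to a matrix of norm at most $K/n$. Now use the singular value decomposition of $B$.

(iii) Let $D=\E\,H\otimes H$ and let $F$ be the flip on $\CC^n\otimes\CC^n$. For deterministic $B_i$,
\[
\E\Tr B_0WB_1W'B_2WB_3W'=\Tr\bigl[(B_0\otimes B_2)D(B_1\otimes B_3)DF\bigr].
\]
Since $\Tr D^2=\Tr\tilde S^2\le K^2$, the modulus is at most $K^2\prod\|B_i\|$. Condition on the other copies and use (i).
\end{proof}

The next lemma connects large deviations to variances. We use the variational formula of Bou\'e and Dupuis \cite{BD}. For a standard Brownian motion $(B_t)$ in $\R^d$ and a bounded measurable $G$, it states that
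\begin{equation}\label{BD}
\log\E e^{G(B_1)}=\sup_u\E\Bigl[G(B_1+U)-\frac12\int_0^1|u_t|^2dt\Bigr],\qquad U=\int_0^1u_t\,dt,
\end{equation}
where $u$ ranges over square integrable progressively measurable processes.

\begin{lem}\label{laplace}
Let $f$ be smooth with compact support, and put $h=K\|f''\|_\infty$ and $v_n=\Var\Tr f(H)$. If $|t|h<1$, then
\[
\frac{t^2v_n}{2(1+|t|h)}\le\frac1{n^2}\log\E\,e^{tn(\Tr f(H)-\E\Tr f(H))}\le\frac{t^2v_n}{2(1-|t|h)} .
\]
\end{lem}

\begin{proof}
The second derivative of $\tr f$ in a direction $Y$ is at most $\|f''\|_\infty\|Y\|_2^2$ in modulus. So the Hessian of $G(\xi)=tn\Tr f(n^{-1}\Theta\xi)$ has norm at most $|t|h$, and
\[
|G(B_1+U)-G(B_1)-\nabla G(B_1)\cdot U|\le\frac{|t|h}2\int_0^1|u_s|^2ds .
\]
Let $m_s$ be the conditional expectation of $\nabla G(B_1)$ at time $s$. By \eqref{BD}, $\log\E e^{G-\E G}$ lies between the two numbers
\[
\sup_u\E\int_0^1\Bigl(m_s\cdot u_s-\frac{1\pm|t|h}2|u_s|^2\Bigr)ds=\frac{\E\int_0^1|m_s|^2ds}{2(1\pm|t|h)} .
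\]
By Clark's formula the numerator is $\Var G=t^2n^2v_n$.
\end{proof}

The limit law already determines $\sigma$. If it has an atom, it also produces a chiral symmetry.

\begin{lem}\label{sigma}
Let $0\le\alpha<1$. Suppose that $L(H_n)$ converges in probability to a measure $\mu$ with
\[
\mu(\{0\})\ge\alpha,\qquad\int x^2d\mu=1-\alpha^2,\qquad\int x^4d\mu=2(1-\alpha^2).
\]
If $\alpha=0$, then $\|\sigma-1\|_2\to0$. If $\alpha>0$, then there are deterministic hermitian unitaries $\Gamma=\Gamma_n$ with
\[
\tr\Gamma\to\alpha,\qquad\|\sigma-(1-\alpha\Gamma)\|_2\to0,\qquad\E\|\Gamma H+H\Gamma\|_2^2\to0 .
\]
\end{lem}

\begin{proof}
By Lemma \ref{basic}, the expected moments of $L(H_n)$ converge, and $\E\tr H^4=2\tr\sigma^2+O(1/n)$. Thus $\tr\sigma$ and $\tr\sigma^2$ both tend to $1-\alpha^2$. This settles the case $\alpha=0$.

Let $\alpha>0$. Let $\rho_n$ be the law of the operator-valued semicircular element with covariance $S$. Its moments are the contributions of the non-crossing pairings to $\E\tr H^l$, so $\rho_n\to\mu$ by Lemma \ref{basic}(iii). For $\eta>0$ the equation
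\[
u^{-1}=\eta+S(u)
\]
has a unique positive definite solution, and $\eta\tr u=\int\eta^2(\eta^2+x^2)^{-1}d\rho_n$; see \cite{HRS} and \cite[Ch.~9]{MS}. If $\eta=\eta_n\to0$ slowly enough, then $\eta\tr u\ge\alpha-o(1)$. Choose $\ell=\ell_n\to\infty$ with $\eta e^\ell\to0$.

Let $P(dx)$ be the spectral measure of $\log u$, and put $\nu(dx,dy)=\tr\bigl[P(dx)S(P(dy))\bigr]$. This is a symmetric positive measure of mass $\tr\sigma\le K$. Multiplying the equation by $u\varphi(\log u)$ and taking traces gives
\begin{equation}\label{balance}
\tr\varphi(\log u)=\eta\tr u\varphi(\log u)+\iint\frac{\varphi(x)+\varphi(y)}2\,e^{x+y}d\nu .
\end{equation}
With $\varphi=1$ we get $\iint e^{x+y}d\nu\le1$. Now let $\varphi(x)$ be $x/\ell$ truncated to $[-1,1]$, and put $D=\varphi(\log u)$. Since $\varphi$ is odd, nondecreasing and $1/\ell$-Lipschitz,
\[
-(x+y)_-/\ell\le\varphi(x)+\varphi(y)\le(x+y)_+/\ell .
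\]
The upper estimate gives $\tr D\sigma=\frac12\iint(\varphi(x)+\varphi(y))d\nu\le1/(2\ell)$. The lower estimate and \eqref{balance} give
\[
\tr D\ge\eta\tr u-2\eta e^\ell-K/(2\ell)\ge\alpha-o(1).
\]
Expanding the square, we find
\begin{multline*}
\|\sigma-1+\alpha D\|_2^2+\alpha^2(1-\tr D^2)+2\alpha(\tr D-\alpha)+2\alpha(-\tr D\sigma)\\
=\tr\sigma^2-2\tr\sigma+1-\alpha^2\longrightarrow0 .
\end{multline*}
Each of the four terms on the left is at least $-o(1)$, so each tends to zero.

Let $P_+=P(]\ell/2,\infty[)$, $P_-=1-P_+$ and $\Gamma=P_+-P_-$. As $\tr D^2\to1$, we have $\|D-\Gamma\|_2\to0$. This gives the first two assertions, and also $\tr\Gamma\sigma\to0$. Next, $\tr P_+S(P_+)\le e^{-\ell}$ and
\[
\tr\Gamma\sigma=\tr P_+S(P_+)-\tr P_-S(P_-).
\]
So both diagonal blocks of $H$ tend to zero in mean square, which is the third assertion.
\end{proof}

\begin{lem}\label{variance}
Assume the conclusion of Lemma \ref{sigma}. Let $k\ge3$, and let $k$ be even if $\alpha>0$. There is a real polynomial $Q_k$, depending only on $k$ and $\alpha$, such that
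\[
\Var\Tr Q_k(H)=k\,(\Tr S^k+\Tr\tilde S^k)+o(1).
\]
\end{lem}

\begin{proof}
For a $k$-linear form $\tau$, let $[\tau]$ be the projection of $\tau(H,\dots,H)$ to the $k$-th Wiener chaos. It depends only on the symmetrization of $\tau$, and
\begin{equation}\label{wick}
\E|[\tau]|^2=\sum_{\pi\in\mathfrak S_k}\E\,\tau(W_1,\dots,W_k)\overline{\tau(W_{\pi1},\dots,W_{\pi k})}\le k!\,\E|\tau(W_1,\dots,W_k)|^2 .
\end{equation}
Let $Z_k=[\tau]$ for $\tau=\Tr W_1\cdots W_k$. We first reduce $\Tr H^l$ to the $Z_k$, and then compute $\E Z_k^2$.

Wick's formula gives $\Tr H^l=\sum_\pi[\tau_\pi]$. Here $\pi$ runs over the partial pairings of $l$ letters on a circle, and $\tau_\pi$ arises by averaging each pair over its own copy of $H$. Suppose that $\pi$ leaves $k\ge1$ letters unpaired. Write $\tau_\pi=\Tr W_1Y$, so that $\E|\tau_\pi|^2\le K\E\tr YY^*$. The last expectation is that of a word in which each copy occurs twice. Two copies interlace if $\pi$ has a crossing. They also interlace if some pair of $\pi$ has unpaired letters on both sides, because one side does not contain $W_1$. In both cases $[\tau_\pi]\to0$ in $L^2$ by Lemma \ref{basic}(iii).

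In the remaining cases $\tau_\pi=\Tr B_1W_1\cdots B_kW_k$, where each $B_i$ is built from $1$ by taking products and applying $S$. The $B_i$ are bounded in norm. By Lemma \ref{basic}(ii), applied to one of the $W_j$, changing a $B_i$ by $o(1)$ in $\|\cdot\|_2$ changes $\tau_\pi$ by $o(1)$ in $L^2$. If $\alpha=0$, we may therefore replace all $B_i$ by $1$.

If $\alpha>0$, take $l$ even, so that $k\ge2$. Up to $o(1)$ in $\|\cdot\|_2$ we have $S(1)=1-\alpha\Gamma$ and $S(\Gamma)=-\Gamma\sigma=\alpha-\Gamma$. So each $B_i$ may be replaced by a combination of $1$ and $\Gamma$ with coefficients depending only on $\alpha$ and $\pi$. Replacing $\Gamma W_i$ by $-W_i\Gamma$ also costs $o(1)$ in $L^2$, as one sees by integrating first over some $W_j$ with $j\ne i$. Thus $\tau_\pi$ becomes a combination of $\Tr W_1\cdots W_k$ and $\Tr\Gamma W_1\cdots W_k$. Up to $o(1)$, the second form changes sign under a cyclic shift, so its symmetrization is $o(1)$.

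We have shown that
\[
\Tr H^l-\E\Tr H^l=\sum_{1\le k\le l,\ k\equiv l\,(2)}c_{lk}Z_k+o(1)\quad\text{in }L^2,
\]
where $c_{ll}=1$ and the $c_{lk}$ depend only on $\alpha$. Inverting this triangular system gives polynomials $Q_k$ with $\Tr Q_k(H)-\E\Tr Q_k(H)=Z_k+o(1)$.

By \eqref{trS}, the $k$ rotations in \eqref{wick} contribute $k\Tr S^k$ to $\E Z_k^2$, and the $k$ reflections contribute $k\Tr\tilde S^k$. For any other permutation, two letters are neighbours in the first trace but not in the second. After relabelling, the traces are $\Tr W_1W_2Y$ and $\Tr W_1Y'W_2Y''$, where $Y'$ and $Y''$ are nonempty products of disjoint sets of copies.

Expand both traces in the Gaussian coordinates of the $W_j$. Regard the coefficient arrays as matrices $M$ and $M'$, whose rows are indexed by the coordinates of $(W_1,W_2)$. The term in question is the Hilbert--Schmidt product of $M$ and $M'$. The matrix $M$ has rank at most $n^2$, since it factors through the entries of $W_1W_2$. Its squared Hilbert--Schmidt norm is $\Tr S^k=O(1)$. So its trace norm is $O(n)$.

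A nonempty product $X$ of distinct copies satisfies $\E|\Tr BX|^2=O(n^{-1})\Tr B^*B$ by Lemma \ref{basic}. This says that the coefficient matrix of the entries of $X$ has norm $O(n^{-1/2})$. Now $M'$ is the product of three factors: the tensor product of the coefficient matrices of $W_1$ and $W_2$, a permutation of the four matrix indices, and the transposed tensor product of the coefficient matrices of $Y'$ and $Y''$. Hence $\|M'\|=O(n^{-2})$, and the term is $O(1/n)$.
\end{proof}

\section{A converse to the LDP}\label{s3}

We now drop the bound on the covariance. Let $H_n$ be centred Gaussian hermitian $n\times n$ matrices, and let $\omega$ be a free ultrafilter on the integers. Consider sequences $(a_n)$ of deterministic linear or antilinear operators on $\CC^n$ that are bounded in norm. Two such sequences are identified if their difference tends to zero in $\|\cdot\|_2$ along $\omega$.

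For each of the four types $\gamma$, let $\A_\gamma$ be the complex vector space of those sequences, linear or antilinear according to $\gamma$, for which $H_na_n-\varepsilon a_nH_n$ vanishes in measure along $\omega$. Here $\varepsilon$ is the sign of $\gamma$. The \emph{number of asymptotic symmetries} is
\[
q=\dim\A_1+\dim\A_T+\dim\A_C+\dim\A_\Gamma .
\]

\begin{theo}\label{main}
Let $J$ be $\JW$ or $J_\alpha$ with $0\le\alpha<1$, and let $0<p_0\le p_1<\infty$. Let $H_n$ be centred Gaussian hermitian $n\times n$ matrices. Suppose that $L(H_n)$ satisfies the large deviation lower bound with rate $J/p_0$ and the upper bound with rate $J/p_1$.
\begin{itemize}
\item[(a)] For every $\omega$ we have $p_0\le q\le p_1$. If $J=J_\alpha$, then $q$ is even.
\item[(b)] Suppose that $p_1=p$ is an integer and $p_0>p-1$. Then every subsequence has a further subsequence along which $H_n$ can be coupled with a standard sequence $H_n^0$ of weight $p$, adapted to $J$, so that $H_n-H_n^0$ vanishes in measure.
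\end{itemize}
\end{theo}

\begin{cor}\label{quant}
A centred Gaussian sequence satisfying an LDP with rate $\JW/p$ exists if and only if $p$ is a positive integer. One with rate $J_\alpha/p$ exists if and only if $p$ is a positive even integer. In both cases every such sequence satisfies the conclusion of Theorem \ref{main}(b).
\end{cor}

\begin{proof}[Proof of the corollary]
Apply the theorem with $p_0=p_1=p$. For existence, apply Proposition \ref{direct} to $p$ blocks of class A, or to $p/2$ blocks of class AIII.
\end{proof}

\begin{remark}
The rate $\JW$ singles out the GUE. The rate $\JW/2$ allows the GOE, the GSE, and a direct sum of two independent GUE matrices of equal size. The rate $J_0/2$ allows the classes AIII, B/D and C. For $\alpha>0$ the rate $J_\alpha/2$ singles out AIII.
\end{remark}

\begin{remark}
Closeness in measure to a standard sequence is necessary for the LDP, but it is not sufficient. The traceless GUE is close to the GUE and has a different rate function. We also make no claim about speeds $o(n^2)$.
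\end{remark}

The \emph{proof} of Theorem \ref{main} uses the rate function in two places. Its growth at infinity bounds the covariance, and its curvature at $\mu_*$ counts the symmetries. A dimension count then shows that these two facts leave no freedom.

Write $H=n^{-1}\Theta\xi$ as before. By the upper bound, $L(H_n)\to\mu_*$ in probability.

\begin{claim}\label{shift}
For every $r>0$,
\[
\limsup_{n\to\infty}\ \sup_{|u|\le r}\ \tr\bigl((\Theta u)^2\wedge1\bigr)\le p_1r^2 .
\]
\end{claim}

\begin{proof}
Suppose that $h=\Theta u_n$, with $|u_n|\le r$, satisfies $\tr(h^2\wedge1)\ge c^2>0$ along a subsequence. Fix a large $R$. Let $A$ be the set of hermitian matrices with at most $n/R^2$ eigenvalues outside $[-3,3]$. Then $A=-A$ and $\PP(H\in A)\to1$. By the Cameron--Martin formula and the symmetry of $A$,
\[
\PP(H\in A+Rh)\ge e^{-n^2R^2r^2/2}\,\PP(H\in A).
\]
On this event $H$ is the sum of $Rh$, a matrix of norm at most $3$, and a matrix of rank at most $n/R^2$. Weyl's inequalities give
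\[
\int(x^2\wedge R^2)\,dL(H)\ge(Rc-3)^2-2 .
\]
This condition defines a closed set of measures. By \eqref{growth}, $J\ge(\frac12-o(1))R^2c^2$ on this set as $R\to\infty$. The upper bound now gives $c^2\le p_1r^2$.
\end{proof}

The claim controls each matrix $\Theta u$ only outside an exceptional subspace that depends on $u$. The next step finds one subspace that works for all $u$.

\begin{claim}\label{compress}
There are deterministic orthogonal projections $P_n$ with $\tr P_n\to1$ such that $P_nH_nP_n$ has covariance at most $p_1+o(1)$.
\end{claim}

\begin{proof}
Fix $\lambda>p_1$ and extend $\Theta$ complex linearly to $\CC^d$. The function
\[
\psi(w)=\tr\log\bigl(1+(\Theta w)^*\Theta w\bigr)-\lambda|w|^2
\]
tends to $-\infty$ at infinity. So it has a maximum at some $w=u_1+iu_2$. Put $X=\Theta w$ and $\chi(X)=\tr X^*X(1+X^*X)^{-1}$. The radial derivative vanishes at $w$, which gives
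\[
\lambda|w|^2=\chi(X)\le1 .
\]
A perturbation of rank $m$ changes $\chi$ by at most $m/n$, and $\chi\le\|\cdot\|_2^2$. Remove from $\Theta u_1$ and $\Theta u_2$ their spectral parts outside $[-1,1]$. With Claim \ref{shift} this yields
\[
\chi(X)\le\tr\bigl((\Theta u_1)^2\wedge1\bigr)+\tr\bigl((\Theta u_2)^2\wedge1\bigr)\le p_1|w|^2+o(1).
\]
Since $\lambda>p_1$, we conclude that $|w|\to0$ and $\chi(X)\to0$.

Now let $u\in\R^d$ and $h=\Theta u$. At the maximum we have $\partial_z\partial_{\bar z}\psi(w+zu)|_{z=0}\le0$, that is,
\[
\bigl\|(1+XX^*)^{-1/2}\,h\,(1+X^*X)^{-1/2}\bigr\|_2^2\le\lambda|u|^2 .
\]
Let $P$ project onto the intersection of the spectral subspaces $\{XX^*\le\delta\}$ and $\{X^*X\le\delta\}$. Then $\|PhP\|_2^2\le(1+\delta)^2\lambda|u|^2$ for all $u$. Also $\tr P\to1$, because $\chi(X)\to0$. Finally let $\lambda\downarrow p_1$ and $\delta\downarrow0$ slowly with $n$.
\end{proof}

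The difference $H_n-P_nH_nP_n$ has rank at most a deterministic $o(n)$. Passing to $P_nH_nP_n$ therefore affects neither the hypotheses nor the conclusions. So we assume from now on that
\begin{equation}\label{K}
\Sigma\le K=K_n,\qquad K_n\to p_1 .
\end{equation}
By Lemma \ref{basic}(i), the condition defining $\A_\gamma$ now reads $\E\|Ha-\varepsilon aH\|_2^2\to0$. It follows that $\A_\gamma\A_{\gamma'}\subseteq\A_{\gamma\gamma'}$ and $\A_\gamma^*=\A_\gamma$. In the rest of the proof, limits are taken along $\omega$.

We compare $H$ with a reference ensemble that satisfies an LDP with rate $J/g$. For $J=\JW$ this is a GUE matrix $G$, with $g=1$ and $S(B)=(\tr B)1$. For $J=J_\alpha$ it is the AIII matrix $(G-\Gamma_0G\Gamma_0)/\sqrt2$ with $\tr\Gamma_0\to\alpha$. It has $g=2$ and
\[
S(B)=(\tr B)1-(\tr\Gamma_0B)\Gamma_0 .
\]
Put $s=\sqrt{1-\alpha^2}$. The nonzero eigenvalues of $S$ are $1$ in the first case, and they tend to $\pm s$ in the second. In both cases $\tilde S$ has norm $O(1/n)$, so $\Tr\tilde S^k\to0$ for $k\ge3$.

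Computing $\tr\sigma$ and $2\tr\sigma^2$ for the reference ensemble shows that $\mu_*$ satisfies the hypotheses of Lemma \ref{sigma}. So Lemmas \ref{sigma} and \ref{variance} apply to $H$. We write $\sigma_0=1-\alpha\Gamma$, with $\sigma_0=1$ if $\alpha=0$.

List the eigenvalues of $S$ and $\tilde S$ for $H$ together, by decreasing modulus. Let $\lambda_1,\lambda_2,\dots$ be their limits, and let $n_\pm$ be the number of $j$ with $\lambda_j=\pm s$.

\begin{claim}\label{modes}
We have $p_0\le n_++n_-\le p_1$. If $J=\JW$, then $n_+-n_-\ge p_0$. If $J=J_0$, then $n_+=n_-$.
\end{claim}

\begin{proof}
Let $f$ be smooth with compact support, and put
\[
\Lambda(t)=\sup_\mu\Bigl(t\int f\,d(\mu-\mu_*)-J(\mu)\Bigr).
\]
By the two halves of Varadhan's lemma \cite[Sec.~4.3]{DZ}, the middle term in Lemma \ref{laplace} lies asymptotically between $\Lambda(p_0t)/p_0$ and $\Lambda(p_1t)/p_1$. For the reference ensemble it converges to $\Lambda(gt)/g$.

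Let $t\to0$. For the reference ensemble, Lemma \ref{laplace} shows that $v(f)=\lim2\Lambda(t)/t^2$ exists and that $\Var\Tr f\to g\,v(f)$. For $H$ it then gives
\[
p_0\,v(f)\le\lim\Var\Tr f(H)\le p_1\,v(f).
\]
By Lemma \ref{basic}(i), we may take for $f$ a cut-off of $Q_k$ without changing the limiting variances. Lemma \ref{variance} for the reference ensemble gives $v(f)=ks^k$ for even $k\ge4$. For odd $k\ge3$ it gives $v(f)=k$ if $J=\JW$, and $v(f)=0$ if $J=J_0$.

Now apply Lemma \ref{variance} to $H$. The $j$-th eigenvalue has square at most $2K^2/j$, so $\Tr S^k+\Tr\tilde S^k\to\sum_j\lambda_j^k$ for $k\ge3$. Hence
\[
p_0\le\sum_j(\lambda_j/s)^k\le p_1\qquad(k\ge4\text{ even}).
\]
For odd $k\ge3$, the sum is at least $p_0$ if $J=\JW$, and it is zero if $J=J_0$. The upper bound forces $|\lambda_j|\le s$. Letting $k\to\infty$ proves the claim.
\end{proof}

\begin{claim}\label{goldstone}
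We have $n_++n_-\le q<\infty$. If $\alpha=0$, then $n_+=\dim\A_1+\dim\A_T$ and $n_-=\dim\A_C+\dim\A_\Gamma$.
\end{claim}

\begin{proof}
Write an antilinear operator as a matrix $B$ composed with complex conjugation, and use the scalar product of the matrices $B$. Then $\Phi(b)=\E\,HbH$ is $S$ on linear operators and $\tilde S$ on antilinear ones.

Let $b$ be an eigenvector of $\Phi$ with $\|b\|_2=1$, whose eigenvalue tends to $\varepsilon s$. It is bounded in norm by Lemma \ref{basic}(ii).

Suppose first that $\alpha>0$. We show that $b$ commutes with $\Gamma$ in the limit. Since $H$ anticommutes with $\Gamma$ in the limit, the odd part $b'=P_+bP_-+P_-bP_+$ satisfies $\Phi(b')=\varepsilon sb'+o(1)$. For the same reason,
\[
\langle b',\Phi b'\rangle=2\,{\rm Re}\,\E\langle HP_+bP_-,\;P_-bP_+H\rangle+o(1).
\]
As $\sigma_0=1-\alpha$ on the range of $P_+$, Cauchy--Schwarz bounds the modulus of this by $(1-\alpha)\|b'\|_2^2+o(1)$. But $1-\alpha<s$, so $\|b'\|_2\to0$.

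For any $\alpha$, put $a=\sigma_0^{-1/2}b$. Then $\E\|Ha\|_2^2$ and $\E\|aH\|_2^2$ tend to $1$. Moreover $\sigma_0^{-1/2}H\sigma_0^{-1/2}=H/s+o(1)$ in mean square, so
\[
\E\langle Ha,aH\rangle=s^{-1}\langle b,\Phi b\rangle+o(1)\longrightarrow\varepsilon .
\]
Thus $\E\|Ha-\varepsilon aH\|_2^2\to0$. Orthonormal eigenvectors give independent symmetries, and so $q\ge n_++n_-$.

Conversely, $a\in\A_\gamma$ satisfies $\Phi(a)=\varepsilon a\sigma_0+o(1)$. Hence $|\langle a,\Phi a\rangle|\ge(1-\alpha)\|a\|_2^2-o(1)$. The bound on $\Tr S^2$ and $\Tr\tilde S^2$ then shows that $\A_\gamma$ has finite dimension. If $\alpha=0$, then $a$ is an approximate eigenvector with eigenvalue $\varepsilon$, which gives the two equalities.
\end{proof}

We now carry out Dyson's reduction for the asymptotic symmetries. The space $\A_1$ is a finite dimensional $C^*$-algebra with a faithful trace. Write $1=\sum e_i$ with orthogonal minimal projections $e_i\in\A_1$. If $x,y\in e_i\A_\gamma e_j$, then $x^*y\in e_j\A_1e_j=\CC e_j$. So $e_i\A_\gamma e_j$ is either zero, or spanned by a partial isometry from $e_j$ onto $e_i$.

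Call $i$ and $j$ equivalent if the latter happens for some $\gamma$. For an equivalence class $b$ with $m_b$ members, fix one of its projections $e$. Choose partial isometries $v_i\in e_i\A_{\gamma_i}e$ for $i\in b$, and let $\varepsilon_i$ be the sign of $\gamma_i$. The types $\gamma$ with $e\A_\gamma e\ne0$ form a subgroup $G_b$, of order $g_b$ say. Counting the nonzero spaces $e_i\A_\gamma e_j$ gives
\begin{equation}\label{q}
q=\sum_bm_b^2g_b .
\end{equation}

An antilinear unitary $u\in e\A_\gamma e$ has $u^2\in\CC e$. It commutes with $u^2$, so $u^2=\pm e$. A unitary in $e\A_\Gamma e$ can be rescaled to a hermitian unitary $\Gamma_b$. If $G_b$ contains all four types, then $T\Gamma_bT^*$ is a hermitian unitary in $\CC\Gamma_b$, so it equals $\pm\Gamma_b$. Thus $b$ belongs to one of the ten classes of the table, with $g=g_b$.

Every $a\in\A_\Gamma$ has $\tr a\sigma_0=0$, because $\E\tr aH^2=-\E\tr HaH+o(1)$. If $\alpha=0$, it follows that all imbalances vanish. If $\alpha>0$, the elements of $\A_1$ commute with $\sigma_0=\lim\E H^2$, hence with $\Gamma$. We may then take $\Gamma_b=e\Gamma$, and $\tr e\Gamma\sigma_0=0$ gives $\tr\Gamma_b=\alpha\tr e$. So the class is AIII, BDI or CII, with imbalance $\alpha$. The same computation applies to each $e_i$. Hence in all cases the projection $z_b=\sum_{i\in b}e_i$ satisfies
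\begin{equation}\label{mass}
\tr z_b\sigma_0=(1-\alpha^2)\theta_b,\qquad\text{where }\theta_b=\tr z_b>0,\quad\sum_b\theta_b=1 .
\end{equation}

All these operators have representatives that satisfy their relations exactly, once a subspace of dimension $o(n)$ is discarded. Indeed, lift the $e_i$ and $\Gamma_b$ by functional calculus. Lift the antilinear generator $u$ to an antilinear operator on the range of $e$. Replace it by $(u\pm u^*)/2$ and then, if $\Gamma_b$ is present, by $(u\pm\Gamma_bu\Gamma_b)/2$, with the signs given by the class. Its polar part satisfies the required relations on its support. That support is $\Gamma_b$-invariant and has codimension $o(n)$ in the range of $e$. Lift the $v_i$ to polar parts as well. Their kernels generate an invariant subspace of dimension $o(n)$ in the range of $e$. Remove it, and replace $e_i$ by $v_iev_i^*$.

The range of $e$ now has dimension $N_b=\theta_bn/m_b+o(n)$. Let $V_b$ be the space of matrices $\sum_{i\in b}\varepsilon_iv_iXv_i^*$, where $X$ ranges over the class of $b$ on the range of $e$. Let $\Pi_b$ be the orthogonal projection onto $V_b$, and put $\Pi=\sum\Pi_b$.

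In mean square, $H$ is asymptotic to $\sum_ie_iHe_i$, and $e_iHe_i$ is asymptotic to $\varepsilon_iv_i(eHe)v_i^*$. Also $eHe$ is asymptotic to its average over the symmetries in $G_b$. Therefore
\[
\E\|H-\Pi H\|_2^2\to0,\qquad\E\|\Pi_bH\|_2^2\to\tr z_b\sigma_0 .
\]
Combining \eqref{mass}, \eqref{K} and \eqref{dim}, we obtain
\begin{equation}\label{count}
(1-\alpha^2)\theta_b=\lim\frac{\Tr\Pi_b\Sigma\Pi_b}{n^2}\le p_1\lim\frac{\dim V_b}{n^2}=p_1\frac{(1-\alpha^2)\theta_b^2}{m_b^2g_b}.
\end{equation}
So $m_b^2g_b\le p_1\theta_b$. Summing over $b$ gives $q\le p_1$ by \eqref{q}. Claims \ref{modes} and \ref{goldstone} give $q\ge p_0$. If $J=J_0$, then $q=2n_+$. If $\alpha>0$, then every $g_b$ is even. This proves (a).

Under the hypothesis of (b) we get $q=p$. So \eqref{count} is an equality for each $b$. This means that
\[
N_b/n\to m_bg_b/p\qquad\text{and}\qquad\Tr(K\Pi-\Pi\Sigma\Pi)=o(n^2).
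\]
The operator $K\Pi-\Pi\Sigma\Pi$ is nonnegative. Let $Y$ be an independent centred Gaussian matrix with this covariance. Then $\E\|Y\|_2^2\to0$, and $\Pi H+Y$ has covariance $K\Pi$.

Consequently the components of $\Pi H+Y$ in the $V_b$ are independent. The block $X_b$ has density proportional to $\exp(-nm_b\Tr X^2/2K)$, and $nm_b/K\sim N_b/g_b$. After rescaling each block by a factor $1+o(1)$, we have a standard sequence of weight $p$ whose distance from $H$ tends to zero in mean square.

It remains to check that this sequence is adapted to $J$. For $\alpha>0$ this was shown above. If $J=\JW$, then $n_++n_-=p$ and $n_+-n_->p-1$, so $n_-=0$. There are then no symmetries with $\varepsilon=-1$, so all classes are A, AI or AII and all signs are $+1$.

Finally let $J=J_0$. A class $b$ contributes equally to $n_+$ and $n_-$ if $G_b$ contains a type of sign $-1$. Otherwise it contributes $g_b(\sum_{i\in b}\varepsilon_i)^2$ to $n_+-n_-$. Since $n_+=n_-$, all these sums of signs vanish.

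Given a subsequence, choose $\omega$ to contain it. The finitely many limits above are then attained along a further subsequence. This proves Theorem \ref{main}. \qed

\section{Application to log-gases}\label{s4}

\subsection{General potentials}

Theorem \ref{main} concerns Gaussian weights. For the Wigner--Dyson interaction this restriction can be removed. We use weights of the kind considered in \cite{ES}.

Let $\beta>0$, and let $\Omega\subseteq\R$ be a closed interval with nonempty interior. Let $w:\Omega\to[0,\infty[$ be continuous with finitely many zeros, and let $|x|^{\beta+\delta}w(x)$ be bounded for some $\delta>0$. Put $V=-\log w$ on $\Omega$ and $V=\infty$ elsewhere. The log-gas in the potential $V$ has rate function
\begin{equation}\label{I}
I(\mu)=\iint\Bigl(\frac\beta2\log|x-y|^{-1}+\frac{V(x)+V(y)}2\Bigr)d\mu\,d\mu-\text{const}.
\end{equation}

\begin{theo}\label{pot}
Let $H_n$ be centred Gaussian hermitian $n\times n$ matrices such that $L(H_n)$ satisfies an LDP with rate \eqref{I}. Then $\Omega=\R$, $V(x)=V(0)+cx^2$ for some $c>0$, and $p=2/\beta$ is an integer. The matrices $\sqrt{2pc}\,H_n$ satisfy the conclusion of Theorem \ref{main}(b) with $J=\JW$.
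\end{theo}

\begin{proof}
For $\epsilon>0$, let $F_\epsilon(x,y)$ be the infimum of $I(\mu)+I(\mu')$ over all pairs with means $x$ and $y$ whose variances add up to at most $2\epsilon^2$. We claim that $F_\epsilon$ is invariant under rotations of the plane.

Take such a pair $(\mu,\mu')$ and a rotation $\varrho$. Let $H'$ be an independent copy of $H$. Fix $\delta>0$, and let $\varphi$ be the identity truncated at a sufficiently large level. Suppose that $(L(H),L(H'))$ lies in a small enough open neighbourhood $O$ of $(\mu,\mu')$. Then $H-\varphi(H)$ has rank at most $\delta n$, and
\[
|\tr\varphi(H)-x|\le\delta,\qquad\tr\varphi(H)^2\le\int t^2d\mu+\delta .
\]
The same holds for $H'$, with $y$ and $\mu'$.

Applying $\varrho$ to a pair of matrices rotates their traces and preserves the sum of their squared $2$-norms. So the spectral measures of $\varrho(H,H')$ are within L\'evy distance $2\delta$ of the following compact set $\mathcal K_\delta$. It consists of the pairs whose means are within $2\delta$ of $\varrho(x,y)$, and whose second moments add up to at most $x^2+y^2+2\epsilon^2+2\delta$.

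Since $H$ is centred and Gaussian, $\varrho(H,H')$ has the law of $(H,H')$. Apply the lower bound of the product LDP to $O$, and its upper bound to the closed $2\delta$-neighbourhood of $\mathcal K_\delta$. These neighbourhoods decrease to $\mathcal K_0$ as $\delta\to0$, and the level sets are compact. We get $F_\epsilon(\varrho(x,y))\le I(\mu)+I(\mu')$, which proves the claim.

A probability measure of variance $v$ has logarithmic energy at least $\frac14-\frac12\log v$, with equality for a semicircle law. This follows by scaling from $\JW\ge0$. The potential $V$ is lower semicontinuous and bounded below. Let $V_*=V$ in the interior of $\Omega$ and $V_*=\infty$ elsewhere. Then
\[
\lim_{\epsilon\to0}\bigl(F_\epsilon(x,y)+\beta\log\epsilon\bigr)=V_*(x)+V_*(y)+\text{const}.
\]
Indeed, the lower bound follows from the energy inequality and from the concentration of $\mu,\mu'$ at $x,y$. Two semicircle laws of variance $\epsilon^2$ give the upper bound. If a mean is not interior to $\Omega$, the measure has infinite rate.

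So $V_*(x)+V_*(y)$ is rotation invariant. If $V_*(x)<\infty$, then rotating $(x,x)$ shows that $V_*$ is finite on $[-\sqrt2|x|,\sqrt2|x|]$. Hence it is finite everywhere, and
\[
V(x)+V(y)=V(0)+V\bigl(\sqrt{x^2+y^2}\bigr).
\]
By continuity $V(x)=V(0)+cx^2$, and $c>0$ by the growth condition. The matrices $\sqrt{2pc}\,H_n$ then have rate $\JW/p$, and Corollary \ref{quant} applies.
\end{proof}

In particular, no centred Gaussian $n\times n$ matrices have the large deviations of an $n$-particle log-gas with $\beta>2$ or with $1<\beta<2$. The GSE is no exception, since it needs size $2n$ for $n$ particles. The proof uses measures with nonzero mean, so it does not extend to the symmetric gases $J_\alpha$. We leave non-Gaussian weights open in that case.

\subsection{Ensembles with a mean}

A mean changes the picture completely. It can carry the typical spectrum, while a small Gaussian perturbation produces the deviations.

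\begin{prop}\label{ghost}
For every real $p>0$ there are Gaussian hermitian $n\times n$ matrices $H_n$, not required to be centred, such that $L(H_n)$ satisfies an LDP with rate $\JW/p$.
\end{prop}

\begin{proof}
Put $\Lambda(f)=\sup_\mu(\int f\,d\mu-\JW(\mu))$. Let $\mathcal F$ be a countable set of compactly supported Lipschitz functions that is uniformly dense in $C_c(\R)$.

Fix $N$, and let $(B_t)$ be a hermitian $N\times N$ Brownian motion such that $B_1$ is a GUE matrix. Let $u_1,u_2,\dots$ be an orthonormal basis of the space of progressively measurable hermitian processes with squared norm $\E\int_0^1\|u_t\|_2^2dt$. Put $U_j=\int_0^1u_j\,dt$ and
\[
\Lambda_{N,d}(f)=\sup_{x\in\R^d}\Bigl(\E\tr f\Bigl(B_1+\sum_{j\le d}x_jU_j\Bigr)-\frac{|x|^2}2\Bigr).
\]
By \eqref{BD}, this tends to $N^{-2}\log\E e^{N^2\tr f(B_1)}$ as $d\to\infty$. By \cite{BAG} and Varadhan's lemma, the latter tends to $\Lambda(f)$ as $N\to\infty$.

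For fixed $N$ and $d$, draw independent samples $(B_1^m,U_1^m,\dots,U_d^m)$, $m\ge1$, and freeze them. With a standard Gaussian vector $\xi\in\R^d$ and $x=\sqrt p\,\xi/n$, define
\[
H_n=\bigoplus_{m\le n/N}\Bigl(B_1^m+\sum_{j\le d}x_jU_j^m\Bigr)\oplus0 .
\]
This matrix is Gaussian. For almost every choice of the samples, the law of large numbers gives two facts. First, $\|H_n\|_2^2\le4+4|x|^2$ for large $n$. Second, for $f\in\mathcal F$, $\tr f(H_n)$ converges locally uniformly in $x$ to the expectation in the definition of $\Lambda_{N,d}$. Laplace's method then yields
\[
n^{-2}\log\E\,e^{n^2\tr f(H_n)/p}\longrightarrow\Lambda_{N,d}(f)/p .
\]

By a diagonal argument we can let $N$ and $d\le n$ grow with $n$, so that the first fact persists and the limit is $\Lambda(f)/p$ for all $f\in\mathcal F$. The first fact makes $L(H_n)$ exponentially tight. It follows that the limit extends to all bounded continuous $f$.

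Since $\JW$ is strictly convex where it is finite, the supremum defining $\Lambda(f)$ has a unique maximizer. So $\Lambda$ is G\^ateaux differentiable. Exponential tightness, together with a finite and G\^ateaux differentiable limit of the logarithmic Laplace transforms, implies the LDP with the Legendre transform as its rate \cite[Cor.~4.6.14]{DZ}. Here that rate is $\JW/p$.
\end{proof}

\end{document}
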